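# One Seat's Worth of Voters: Semi-Random Complexity of Egalitarian Committee Elections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The egalitarian Chamberlin–Courant and Monroe rules elect $k$ of $m$ alternatives so that the worst-off voter is represented as well as possible. Both are NP-hard. We ask how many voters an adversary must control for this hardness to survive when the others vote uniformly at random. The model is $\alpha$-Impartial Culture, where each of $n$ voters casts an adversarial ballot with probability $1-\alpha$. We take $k\le m/2$ and $n$ at least a large polynomial in $m$.

Both rules remain hard when $(1-\alpha)k\ge m^\gamma$ for a constant $\gamma>0$, unless NP = RP. Under the randomized Exponential Time Hypothesis, $(1-\alpha)k\ge(\ln m)^8$ suffices. In contrast, when $(1-\alpha)\log_2\binom mk\le1$, both reduce, for errorless algorithms, to the egalitarian Chamberlin–Courant problem under plain Impartial Culture. Up to polylogarithmic factors, the last two ranges meet where the adversary holds $n/k$ ballots, the quota for one seat. The reduction rests on a general filter that lets any errorless algorithm for Impartial Culture succeed on most of a semi-random profile.

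## 1 Introduction

A committee is often chosen so that every voter finds an acceptable representative in it. The rules of Chamberlin and Courant [4] and of Monroe [16] pursue this goal, the latter with constituencies of equal size. Their *egalitarian* versions [2] judge a committee by its worst-off voter. Winner determination for these rules is NP-hard, but the hard instances prescribe every ballot.

Xia and Zheng [23] studied whether such hardness survives noise. They introduced *$\alpha$-Impartial Culture* ($\alpha$-IC), in which an adversary writes the ballots and each ballot is replaced by a uniformly random one with probability $\alpha$. The case $\alpha=1$ is Impartial Culture (IC). They showed that at $\alpha=1-1/m$ the Kemeny score is hard, while the Dodgson score is easy in large electorates.

For the two committee rules, they proved hardness under a different assumption: the top $m^{\Omega(1)}$ positions of a ballot almost always survive the noise. Among $\alpha$-IC models, this requires $\alpha\le m^{-\Omega(1)}$.

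The usual way to overcome heavy noise is to repeat a hard profile until its signal dominates. This does not help with an egalitarian objective. Repeating a voter does not strengthen her constraint, and the noisy copies add new constraints that count as much as hers. This suggests the following question:

> *How many voters must an adversary control to make egalitarian committee selection NP-hard, when all other voters are random?*

**Our contributions.** We answer the question for $k\le m/2$ and polynomially large electorates. Roughly, the adversary needs a $1/k$ fraction of the voters.

Above this level, both rules are hard (Theorems 1 and 2). If $(1-\alpha)k\ge m^\gamma$, there is no polynomial-time algorithm unless NP = RP. If $(1-\alpha)k\ge(\ln m)^8$, there is none under the randomized Exponential Time Hypothesis (ETH). For $k=\lfloor m/2\rfloor$, the first statement allows noise as heavy as $\alpha=1-m^{-0.99}$. The adversarial ballots in our reduction are trivial to satisfy on their own. The difficulty comes from the random voters, who force an algorithm to estimate *how many* committees satisfy those ballots.

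Below this level, the adversary adds no difficulty (Theorem 3). Suppose the egalitarian Chamberlin–Courant problem has efficient errorless algorithms under IC, with arbitrarily small inverse-polynomial failure probability. Then both rules have such algorithms under $\alpha$-IC whenever $(1-\alpha)\log_2\binom mk\le1$. Since $k\le\log_2\binom mk\le k\log_2(em/k)$, this matches the ETH bound up to polylogarithmic factors. In particular, for the Chamberlin–Courant rule, $(1-1/m)$-IC is equivalent to IC. We do not determine whether the problem under IC is itself easy.

The main tool for Theorem 3 applies to every voting problem (Theorem 4). Given an algorithm that rarely reports failure under IC, we discard about a $4(1-\alpha)$ fraction of an $\alpha$-IC profile so that the algorithm rarely fails on the rest. The adversarial voters need not be identified.

### 1.1 Related Works and Discussions

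**Semi-random analysis of voting.** The framework is due to Xia [21]. It was applied to Kemeny and Slater rankings in [22], and to further rules in [23], which is the closest work. Algorithms for Dodgson's rule under IC appear in [9, 15]. We know of no earlier reduction from a semi-random voting problem to its IC version.

**Complexity of committee rules.** Worst-case hardness of the utilitarian rules was proved in [13, 17], and of the egalitarian rules in [2]. Inapproximability is studied in [18]. Under IC, the egalitarian Chamberlin–Courant problem is a random hitting set problem. Related random models are analyzed in [1, 5]. Our Lemma 1 is a second-moment calculation of the kind that Frieze and Wormald [8] used for random SAT with long clauses.

**Techniques.** Using random constraints to measure the size of a set goes back to Stockmeyer [19] and to Valiant and Vazirani [20]. Blowing up a graph to make approximate counting hard is also classical [12].

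Our filter adapts the online tampering algorithms of Mahloujifar and Mahmoody [14] and of Etesami, Mahloujifar and Mahmoody [7]. In particular, it borrows the multiplicative test on conditional probabilities from [7]. Those algorithms start from a random point and overwrite coordinates. Ours starts from a partly adversarial point and only deletes coordinates. Filters are also used in robust statistics [6], where they test moments of the data.

## 2 Model and Preliminaries

**Basics of voting.** A *profile* $P$ is a sequence of $n$ rankings of $m$ alternatives. A *committee* is a set of $k$ alternatives, and we always assume $k\le m/2$. Given $r\in[m]$, a set *covers* a voter if it contains one of her top $r$ alternatives.

A committee is *feasible* if it covers every voter. It is *Monroe-feasible* if each voter can be assigned a member among her top $r$ so that every member receives $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$ voters. Monroe-feasibility implies feasibility, and for a given committee it can be tested by network flow.

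**Definition 1 (ECC and EM).** Given $(P,k,r)$, the problem ECC asks whether a feasible committee exists. The problem EM asks whether a Monroe-feasible committee exists.

These are the egalitarian winner determination problems of [23]. For any decreasing scoring function, a bound on the minimum score is a bound $r$ on the worst position.

**Semi-random complexity.**

**Definition 2 ($\alpha$-IC [23]).** An adversary chooses a ranking for each voter, called her *center*. Independently, each voter is *retained* with probability $\varepsilon=1-\alpha$ and reports her center. Otherwise she is *resampled* and reports a uniformly random ranking.

As in [23], a randomized algorithm is *errorless* if, on every input, it returns either the correct answer or "Failure".

**Definition 3 (Easiness).** A problem is *easy under $\alpha$-IC* if, for every constant $a$, there are a constant $c$ and an errorless polynomial-time algorithm with the following guarantee. For all large $m$, all $n\ge m^c$, all $k$ and $r$, and all centers, it fails with probability at most $m^{-a}$.

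We ignore the negligible errors from sampling with fair coins and from rounding logarithms.

**Random voters.** Write $M=\binom mk$. Let $p$ be the probability that a fixed committee does not cover a uniform voter. By symmetry, $p$ is also the fraction of committees that do not cover a fixed voter. If $r>m-k$ then $p=0$. Otherwise

$$p=\frac{\binom{m-k}{r}}{\binom mr}=\prod_{i=0}^{k-1}\Big(1-\frac r{m-i}\Big).\tag{1}$$

The factors in (1) decrease with $i$. We also use $2^k\le(m/k)^k\le M\le\min\{2^m,(em/k)^k\}$.

For a constant $B\ge200$, call $(m,k,r)$ *$B$-regular* if $M\ge m^B$ and $p\le m^{-B}$. In that case $k\ge B$, because $M\le m^k$. Also $r\ge B$, because either $p\ge m^{-r}$ or $r>m-k$.

Two distinct committees $C,C'$ are *close* if $|C\setminus C'|\le k/20$, and *far* otherwise. The next lemma says that feasible committees are isolated and nearly pairwise independent. Its proof is in Appendix A.

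**Lemma 1.** *Let $(m,k,r)$ be $B$-regular with $p>0$, and put $\eta=m^{2-B/20}$. Consider $N$ independent voters. Each is active with probability $w$, in which case her ranking is uniform, and is ignored otherwise. Suppose that $x=Nwp$ satisfies $0.9\ln M\le x\le m$. Then each committee is feasible with probability $\pi\in[0.99e^{-x},e^{-x}]$, and:*

*(a) for every $C$, $\sum_{C'\text{ close to }C}\Pr[C'\text{ feasible}\mid C\text{ feasible}]\le\eta$;*

*(b) for far $C,C'$, $\Pr[C'\text{ feasible}\mid C\text{ feasible}]\le(1+\eta)\pi$;*

*(c) a fixed nonempty family $\mathcal F$ of committees has no feasible member with probability at most $\eta+2/(|\mathcal F|\pi)$.*

## 3 Semi-Random Hardness of ECC and EM

Fix sequences $k_m\le m/2$ and $\alpha_m\in[0,1]\cap\mathbb Q$ that are computable in time $\mathrm{poly}(m)$. Say that an algorithm *solves* a problem if, for some constant $c$, it answers correctly with probability at least $2/3$ under $\alpha_m$-IC. This must hold for all large $m$, for $k=k_m$, and for all $n\ge m^c$, all $r$ and all centers. The algorithm need not be errorless.

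The randomized ETH states that 3-SAT has no bounded-error algorithm running in time subexponential in the number of variables. It implies that Vertex Cover on $\nu$ vertices has no such algorithm with running time $2^{o(\nu)}$ [11].

**Theorem 1 (Semi-random hardness of ECC).**

*(i) If $(1-\alpha_m)k_m\ge m^\gamma$ for a constant $\gamma>0$ and all large $m$, then no polynomial-time algorithm solves ECC unless NP = RP.*

*(ii) If $(1-\alpha_m)k_m\ge(\ln m)^8$ for all large $m$, then no polynomial-time algorithm solves ECC unless the randomized ETH fails.*

*Proof.* **Overview of the proof.** We reduce from Vertex Cover. The retained voters force a committee to contain a vertex cover of a blown-up graph. Committees have plenty of room for this, but far more of them do so when the graph has a small cover. We choose $n$ so that the resampled voters eliminate all such committees when there are few, and spare one when there are many.

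Let Alg solve ECC with constant $c$, and put $B=\max\{200,\lceil c\rceil\}$. We are given a graph $G$ on $\nu$ vertices and must decide whether it has a vertex cover of size $\tau$. We may assume that $\nu$ is large, that $G$ has an edge, and that $1\le\tau<\nu$.

**Step 1. Construct the election.** Take $m=\nu^{\lceil7/\gamma\rceil}$ in case (i) and $m=3^{\lceil\nu^{0.9}\rceil}$ in case (ii). With $k=k_m$, both choices give $(1-\alpha_m)k\ge64\nu^6\ln m$.

If $\alpha_m<1/2$, the adversary can simulate $\alpha=1/2$ by replacing each center with a uniform ranking with a suitable probability. We may therefore work with $\alpha=\max\{\alpha_m,1/2\}$ and $\varepsilon=1-\alpha$, so that

$$\varepsilon k\ge32\nu^6\ln m.\tag{2}$$

Let $G'$ be obtained by replacing each vertex of $G$ with $L=2\nu$ clones, and joining all clones of adjacent vertices. It has $2\nu^2\le k/2$ vertices and at most $2\nu^4$ edges. Identify its vertices with distinct alternatives. Put

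$$s=\tau L,\qquad M'=\binom{m-s}{k-s}.$$

Then $M'\ge2^{k/2}\ge m^{2B}$ by (2).

Let $r$ be the least integer for which $p\le m^{-2B}$. As $r$ runs from $0$ to $m-k$, the value of $p$ falls from $1$ to $1/M$, by a factor of at most $m$ at each step. Hence $m^{-2B-1}\le p\le m^{-2B}$. Choose an integer $n$ such that $x=n\alpha p$ satisfies

$$\ln M'-6\le x\le\ln M'-5.$$

Then $x\ge k/4$ and $m^{2B}\le n\le2m^{2B+2}$.

Draw the centers independently as follows. Pick a uniform edge of $G'$, put its endpoints in the first two positions, and order the other alternatives uniformly. Let $P$ be the resulting $\alpha$-IC profile.

**Step 2. Use Alg to solve Vertex Cover.** We run Alg on $(P,k,r)$ and return its answer.

**Claim 1.** *If $G$ has a vertex cover of size $\tau$, then $P$ has a feasible committee with probability at least $0.98$.*

Let $T$ consist of the $s$ clones of the vertices in the cover. It covers every retained voter. Call a voter active if she is resampled and not covered by $T$. Restricted to the other $m-s$ alternatives, her ranking is uniform and has the same top $r$.

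Apply Lemma 1 to $(m-s,k-s,r)$. The corresponding parameters are

$$p'=\binom{m-k}r\Big/\binom{m-s}r,\qquad w=\alpha\binom{m-s}r\Big/\binom mr,$$

so $nwp'=x$. The number $p'$ is the product of the last $k-s$ factors of (1). Thus $0<p'\le p^{1/2}\le m^{-B}$, and the triple is $B$-regular. Since $M'\pi\ge0.99e^5$, Lemma 1(c) shows that some committee containing $T$ is feasible with probability at least $0.98$. This proves Claim 1.

**Claim 2.** *If $G$ has no vertex cover of size $\tau$, then $P$ has a feasible committee with probability at most $0.01$.*

First consider committees that contain a vertex cover of $G'$. For each edge of $G$, such a committee contains all clones of one endpoint. It therefore contains all clones of some $\tau+1$ vertices. The number of these committees is at most

$$2^\nu\binom{m-s-L}{k-s-L}\le2^{\nu-L}M'=2^{-\nu}M'.$$

Each is feasible with probability at most $(1-\alpha p)^n\le e^{-x}\le e^6/M'$.

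Any other committee misses both endpoints of some edge of $G'$. Given that a center starts with this edge, the committee fails to cover it with probability

$$\binom{m-k-2}{r-2}\Big/\binom{m-2}{r-2}\ge p.$$

So each voter is independently uncovered with probability at least $\alpha p+\varepsilon p/(2\nu^4)$. By (2) and $np\ge k/4$, the committee is feasible with probability at most

$$\exp\Big(-x-\frac{\varepsilon k}{8\nu^4}\Big)\le\frac{e^6}{M'}\,m^{-4\nu^2}.$$

There are at most $M\le m^sM'\le m^{2\nu^2}M'$ such committees. In total, the expected number of feasible committees is at most $e^6(2^{-\nu}+m^{-2\nu^2})\le0.01$. This proves Claim 2.

The guarantee of Alg holds for every choice of centers, hence also for random centers. So we decide Vertex Cover with probability at least $2/3-0.02>0.6$, in time $\mathrm{poly}(m)$. In case (i) this gives NP $\subseteq$ BPP, and hence NP = RP. In case (ii) the running time is $2^{O(\nu^{0.9})}$. ∎

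When $\alpha_m\ge1/2$, any committee containing all vertices of $G'$ includes the first choice of every center. Without the noise, these instances of ECC would be trivial.

### 3.1 Extension to the Monroe Rule

In a regular election with enough randomness, the constituencies can always be balanced. The following lemma is proved in Appendix B.

**Lemma 2.** *Let $(m,k,r)$ be $B$-regular, and consider $n\ge m^4$ independent voters. Suppose that each ranking is generated by drawing a uniform ranking and moving at most two alternatives to the top, except on an event of probability at most $2/(3k)$, where it is arbitrary. Then, with probability at least $1-e^{-m}$, every feasible committee is Monroe-feasible.*

**Theorem 2 (Semi-random hardness of EM).** *Both parts of Theorem 1 hold for EM.*

*Proof.* The profile in Step 1 satisfies the hypotheses of Lemma 2. So ECC and EM have the same answer on it with probability at least $1-e^{-m}$. ∎

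## 4 $\alpha$-IC versus IC

We now show that an adversary with somewhat less than one seat's worth of voters cannot make either problem harder than ECC is under IC.

**Theorem 3 (Reduction to Impartial Culture).** *Suppose that ECC is easy under IC. Then ECC and EM are easy under $\alpha$-IC on the inputs that satisfy $(1-\alpha)\log_2\binom mk\le1$.*

**Corollary 1.** *If $\alpha_m\ge1-1/m$ for all $m$, then ECC is easy under $\alpha_m$-IC if and only if it is easy under IC.*

*Proof.* One direction follows from Theorem 3 and $\log_2M\le m$. For the other, note that uniformly random centers turn $\alpha$-IC into IC. ∎

Suppose Theorem 1(i) could be extended into the range of Theorem 3. Then NP $\ne$ RP would imply that ECC, a problem in NP, is hard on average for errorless algorithms. Deriving average-case hardness of NP from its worst-case hardness is a long-standing open problem [3, 10].

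The position of the threshold depends on the egalitarian objective. For the utilitarian objective, the standard repetition argument works for any inverse-polynomial fraction of adversarial voters (Appendix D).

### 4.1 Filtering a Semi-Random Profile

An algorithm for IC may fail on every profile that contains some rare pattern, and the adversary can plant that pattern. Because failures are reported, we can use the algorithm itself to decide which voters to drop.

**Theorem 4 (Filter).** *Let Alg be a randomized algorithm that, under IC with $N$ voters, reports failure with probability at most $\delta\in(0,1)$. Consider $n=N+d$ independent voters, where voter $i$ reports a fixed ranking with probability $\varepsilon_i\le\varepsilon$ and a uniform ranking otherwise. Suppose that*

$$d\ge\max\{4\varepsilon n,\ \ln(1/\delta)\}.$$

*There is a procedure, using $\mathrm{poly}(n,m,1/\delta)$ time and calls to Alg, that either selects $N$ of the voters or gives up. The probability that it gives up, or that a fresh run of Alg fails on the selected voters, is at most $7\sqrt\delta$.*

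*Proof.* For a sequence $Q$ of at most $N$ rankings, define

$$\psi(Q)=\delta+\Pr[\text{Alg fails on }Q\text{ followed by }N-|Q|\text{ uniform rankings}].$$

Then $\psi(\emptyset)\le2\delta$. If $|Q|<N$ and $V$ is uniform, then $\mathbb E\,\psi(Q,V)=\psi(Q)$.

Since $\psi\ge\delta$, polynomially many runs of Alg estimate $\psi(Q)$ within a factor $e^{\pm1/(2n)}$, except with probability $\delta/(2n)$. Call such an estimate *accurate*. Put $\lambda=\ln(1/\delta)/d\le1$.

> **Algorithm 1: Filter.** Input: rankings $V_1,\dots,V_n$.
>
> 1. Start with $Q$ empty.
> 2. For $i=1,\dots,n$, as long as $|Q|<N$, compute fresh estimates $\hat\psi(Q)$ and $\hat\psi(Q,V_i)$. If $\hat\psi(Q,V_i)\le e^\lambda\hat\psi(Q)$, append $V_i$ to $Q$. Otherwise reject $V_i$.
> 3. Return $Q$ if $|Q|=N$, and give up otherwise.

Let $Q_i$ be the sequence after step $i$, and let $D_i$ be the number of rejections so far. Set $W_i=\psi(Q_i)e^{\lambda D_i}$ if all estimates so far are accurate, and $W_i=0$ otherwise. Once $|Q|=N$, the value of $W$ stays fixed.

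Consider a step with accurate estimates, and put $z=\psi(Q_{i-1},V_i)/\psi(Q_{i-1})$. If $V_i$ is appended, then $W$ is multiplied by $z$, and $z\le e^{\lambda+1/n}$. If $V_i$ is rejected, then $W$ is multiplied by $e^\lambda$, and $e^\lambda\le e^{1/n}z$. In all cases, therefore,

$$W_i\le W_{i-1}\,e^{1/n}\min\{z,e^\lambda\}.$$

Condition on the first $i-1$ steps. For a uniform $V_i$, the mean of $z$ is $1$. For the fixed ranking, we use the bound $e^\lambda$. The expected multiplier is thus at most

$$e^{1/n}\big(1+\varepsilon(e^\lambda-1)\big)\le e^{1/n+2\varepsilon\lambda}.$$

Since $2\varepsilon\lambda n\le\frac12\ln(1/\delta)$, we obtain $\mathbb EW_n\le2\delta\cdot e\cdot\delta^{-1/2}=2e\sqrt\delta$.

Suppose all estimates are accurate. If the filter returns $Q$, then Alg fails on $Q$ with probability at most $\psi(Q)\le W_n$. If the filter gives up, it rejected more than $d$ voters, so $W_n\ge\delta e^{\lambda d}=1$.

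Some estimate is inaccurate with probability at most $\delta$. The total is at most $\mathbb EW_n+\delta\le7\sqrt\delta$. ∎

### 4.2 Proof of Theorem 3

Discarding voters may create new feasible committees, so a YES answer on the filtered profile is not enough. We therefore apply the filter to an algorithm that lists *all* feasible committees. Near the feasibility threshold, listing reduces to decision, as we show in Appendix C.

**Lemma 3.** *Suppose that ECC is easy under IC. For every integer $b\ge1$ there are a constant $B\ge5000b$ and a polynomial-time algorithm with the following properties. Let $m$ be large, let $(m,k,r)$ be $B$-regular, and let the number $N$ of voters satisfy*

$$\ln M-b\ln m\le Np\le m.$$

*The algorithm returns either the list of all feasible committees or "Failure". Under IC it fails with probability at most $m^{-b}$.*

*Proof of Theorem 3.* Fix an integer $a\ge1$. Put $b=2a+4$ and $\delta=m^{-b}$, and take $B$ from Lemma 3. Let Alg be an errorless algorithm for ECC that fails under IC with probability at most $\delta$ when there are at least $m^{c_0}$ voters. Set $c=\max\{B+3,c_0+1\}$. Assume that $n\ge m^c$ and that $m$ is large.

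**Case 1: $M<m^B$.** Test all committees.

From now on $M\ge m^B$, so $k\ge200$ and $\log_2M\ge\log_2\binom{2k}k\ge1.5k$. With $\varepsilon_0=1/\log_2M$, we have

$$\varepsilon\le\varepsilon_0,\qquad 1/m\le\varepsilon_0\le2/(3k).$$

**Case 2: $p>m^{-B}$.** Let $N=\lfloor n/2\rfloor$. Under IC, $N$ voters have a feasible committee with probability at most $2^me^{-Np}\le\delta$. Regard every answer of Alg other than NO as a failure. This has probability at most $2\delta$ under IC.

Apply Theorem 4 with $d=n-N$. Except with probability $7\sqrt{2\delta}$, it yields a subprofile on which Alg answers NO. In that event NO is the correct answer to both problems on $P$, and we return it. Otherwise we report failure.

In the remaining cases $(m,k,r)$ is $B$-regular. It suffices to find a feasible committee or to establish that none exists. For EM, we test the committee found and report failure if it is not Monroe-feasible. By Lemma 2, this adds at most $e^{-m}$ to the failure probability.

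**Case 3: $p\le m^{-B}$ and $np\le1/2$.** Whatever $P$ is, at least half of all committees are feasible. Trying $m$ random committees finds one except with probability $2^{-m}$.

**Case 4: $1/(2n)<p\le m^{-B}$.** Choose an integer $n_1$ with

$$\ln M-(a+2)\ln m\le n_1p\le\ln M-(a+1)\ln m.$$

Then $m^B\le n_1\le2mn$. If $n\ge n_1$, let $P_1$ consist of the first $n_1$ voters of $P$. Otherwise, let $P_1$ consist of $P$ and $n_1-n$ fresh uniform voters.

Put $d=\lceil4\varepsilon_0n_1\rceil$ and $N=n_1-d$. Then $d\ge\ln(1/\delta)$, and

$$dp\le4\varepsilon_0\ln M+p=4\ln2+p\le3.$$

So $N$ satisfies the condition of Lemma 3. Apply Theorem 4 to $P_1$ and the listing algorithm. Except with probability $7\sqrt\delta$, when we report failure, we obtain all feasible committees of a subprofile of $P_1$. This list contains every committee that is feasible for $P_1$.

Test each listed committee on $P$. If one is feasible, we are done. If none is and $n\ge n_1$, answer NO. This is correct because a committee feasible for $P$ would be feasible for $P_1$. If none is and $n<n_1$, report failure.

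The last outcome requires that $P_1$ have no feasible committee. To bound its probability, draw a uniform ranking for each of the $n_1$ voters, independently of who is retained. The retained voters simply do not report theirs.

By the Chernoff bound, at most $1.1\varepsilon_0n_1$ voters are retained, except with probability $e^{-m}$. Condition on a retained set of at most this size, and let $\mathcal F$ be the family of committees that cover all retained voters. Each voter excludes a $p$ fraction of the committees, so

$$|\mathcal F|/M\ge1-1.1\varepsilon_0n_1p\ge1-1.1\ln2>1/5.$$

Apply Lemma 1(c) to the $n_1$ uniform rankings, with $w=1$. Here $\pi\ge0.99m^{a+1}/M$. Hence some member of $\mathcal F$ covers all these rankings, except with probability $\eta+11m^{-a-1}$. That member is feasible for $P_1$.

In every case the algorithm is errorless, runs in polynomial time, and fails with probability at most $m^{-a}$. ∎

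## 5 Conclusion

For $k\le m/2$ and polynomially large electorates, we have identified how much of the electorate an adversary needs in order to bring worst-case hardness into egalitarian committee elections. Under the randomized ETH, a $(\ln m)^8/k$ fraction of the voters suffices. With a fraction of at most $1/\log_2\binom mk$, both rules reduce to ECC under Impartial Culture.

The polylogarithmic window between these bounds remains open, as does the complexity of ECC under IC. It would also be interesting to know which other semi-random problems reduce to their fully random versions through Theorem 4.

## A Proof of Lemma 1

We have $\pi=(1-wp)^N$, so $e^{-x(1+2p)}\le\pi\le e^{-x}$. Since $xp\le m^{1-B}$, the stated bounds on $\pi$ follow.

Let $|C'\setminus C|=j\ge1$. Given that $C$ does not cover a uniform voter, her top $r$ is a uniform $r$-subset of the other $m-k$ alternatives. So $C'$ also fails to cover her with probability

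$$\rho_j\le\Big(1-\frac r{m-k}\Big)^j\le p^{j/k},$$

where the second inequality follows from (1). By independence of the voters,

$$\Pr[C'\text{ feasible}\mid C\text{ feasible}]=\Big(1-\frac{wp(1-\rho_j)}{1-wp}\Big)^N\le\exp\big(-x(1-p^{j/k})\big).\tag{3}$$

**Part (a).** Put $y=(j/k)\ln(1/p)$, so that $p^{j/k}=e^{-y}$.

If $y\le3$, then $1-e^{-y}\ge0.3y$. Since $x\ge0.9k\ln2\ge0.6k$, the bound (3) is at most $p^{0.18j}$. At most $m^{2j}$ committees are at distance $j$ from $C$. These terms therefore sum to at most $2m^{2-0.18B}$.

If $y>3$, then (3) is at most $e^{-0.95x}\le M^{-0.85}$. A close committee is determined by its symmetric difference with $C$, which has at most $k/10$ elements. Using $10e\le(m/k)^5$, the number of close committees is at most

$$(10em/k)^{k/10}\le(m/k)^{0.6k}\le M^{0.6}.$$

These terms sum to at most $M^{-1/4}\le m^{-B/4}$. The two sums together are at most $\eta$.

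**Part (b).** For $j>k/20$, the ratio of (3) to $\pi$ is at most

$$\exp\big(x(p^{1/20}+2p)\big)\le\exp(3m^{1-B/20})\le1+\eta.$$

**Part (c).** Let $Z$ count the feasible members of $\mathcal F$, and put $\mu=\mathbb EZ=|\mathcal F|\pi$. Parts (a) and (b) give $\mathbb EZ^2\le\mu(1+\eta)+\mu^2(1+\eta)$. By Chebyshev's inequality, $\Pr[Z=0]\le\eta+2/\mu$. ∎

## B Proof of Lemma 2

Put $\sigma=(r-2)k/m\ge rk/(2m)$. We first show that $\sigma\ge2\ln(10k)$.

If $r>m/4$, then $\sigma\ge k/8$, which suffices because $k\ge200$. If $r\le m/4$, then (1) gives

$$m^{-B}\ge p\ge(1-2r/m)^k\ge e^{-4rk/m},$$

so $\sigma\ge(B/8)\ln m$, which again suffices.

Outside the exceptional event, a voter's top $r$ contains the top $r-2$ of a uniform ranking. Thus a fixed set $D$ of size $k-s$ fails to cover her with probability at most

$$g(s)+\frac2{3k},\qquad\text{where }g(s)=e^{-\sigma(k-s)/k}.$$

The function $g$ is convex. Moreover, $g(1)\le e^{-\sigma/2}\le0.1/k$ and $g(k-1)\le e^{-4/k}\le1-2/k$. Hence $g(s)\le(s-0.9)/k$ for $1\le s\le k-1$.

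Apply Hoeffding's inequality with deviation $0.1n/k$, and take a union bound over $D$. Except with probability $2^m\exp(-n/(50k^2))\le e^{-m}$, every set of size $k-s$ with $1\le s\le k-1$ leaves at most

$$(s-0.1)\,n/k\le s\lfloor n/k\rfloor$$

voters uncovered.

Assume this holds, and let $C$ be feasible. Give each member a quota of $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$, with the quotas summing to $n$. By Hall's theorem, an assignment meeting the quotas exists if, for every $S\subseteq C$, the number of voters not covered by $C\setminus S$ is at most the total quota of $S$. For $S=\emptyset$ this is feasibility, and for $S=C$ it is trivial. For all other $S$ it is the bound above. ∎

## C Proof of Lemma 3

Put $K=50b$. Let Alg be an errorless algorithm for ECC that fails under IC with probability at most $m^{-2(3K+b+6)}$ when there are at least $m^{c_1}$ voters. Take $B=\max\{100K,\,2c_1+2\}$.

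**A small family of prefixes.** Write $q=k/m$, and let $t$ be the least integer with $q^{-t}\ge m^K$. Then $t\ge K$ and $q^{-t}\le m^{K+1}$. Since

$$q^{-2.5k}\ge(e/q)^k\ge M\ge m^{100K},$$

we also have $t\le k/20$.

Partition the alternatives as evenly as possible into $\lfloor k/t\rfloor\ge0.95k/t$ blocks. Each block has size at most $1.2t/q$. Let $\mathcal T$ be the family of $t$-sets that lie within one block. By the pigeonhole principle, every committee contains a member of $\mathcal T$. Moreover,

$$|\mathcal T|\le m(1.2e/q)^t\le mq^{-3t}\le m^{3K+4}.$$

**The algorithm.** For each $T\in\mathcal T$ and each alternative $y\notin T$, delete $T\cup\{y\}$ and all voters it covers. Ask Alg whether the remaining election has a feasible committee of size $k-t-1$, with the same $r$. Let $U_T$ be the set of $y$ for which it answers YES.

If no query fails, then $U_T$ is the union of $C\setminus T$ over all feasible committees $C\supseteq T$. So $|U_T|$ is $0$, equal to $k-t$, or larger than $k-t$, according to whether $T$ lies in no feasible committee, in one, or in several.

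Report failure if a query fails or if some $|U_T|$ exceeds $k-t$. Otherwise, output the sets $T\cup U_T$ with $U_T\ne\emptyset$. These are exactly the feasible committees.

**Failed queries.** Under IC, a voter survives a given deletion with probability equal to the product of the first $t+1$ factors of (1). This is at least $p^{1/2}$. As $Np\ge1$, the expected number of survivors is at least $p^{-1/2}\ge m^{B/2}$. So at least $m^{c_1}$ voters survive, except with probability $e^{-m}$.

Given the set of survivors, the remaining election is distributed as IC on $m-t-1\ge\sqrt m$ alternatives. Its committee size is at most half that number. Each query therefore fails with probability at most $m^{-3K-b-6}+e^{-m}$. There are at most $m^{3K+5}$ queries, so some query fails with probability $O(m^{-b-1})$.

**Shared prefixes.** Lemma 1 applies with $w=1$, and $M\pi\le m^b$. By part (a), the expected number of close pairs of feasible committees is at most $m^b\eta\le m^{-b-1}$.

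By part (b), the expected number of far pairs of feasible committees that share a member of $\mathcal T$ is at most $2m^{2b}\theta$. Here $\theta$ is the probability that two independent uniform committees $C,C'$ share at least $t$ alternatives in some block.

Fix a block $W$ and let $X=|W\cap C\cap C'|$. A given $j$-set lies in $C$ with probability at most $q^j$. Hence $\mathbb E\binom Xj\le(|W|q^2)^j/j!$, and so

$$\mathbb Ez^X\le\exp\big(1.2tq(z-1)\big)\qquad\text{for }z\ge1.$$

Markov's inequality with $z=1/(1.2q)$ gives

$$\Pr[X\ge t]\le\big(1.2q\,e^{1-1.2q}\big)^t\le q^{t/10}\le m^{-5b}.$$

The middle step holds because $1.2q^{0.9}e^{1-1.2q}$ is increasing on $(0,1/2]$ and is less than $1$ at $q=1/2$.

Thus $\theta\le m^{1-5b}$ and $2m^{2b}\theta\le2m^{-b-1}$. The total failure probability is $O(m^{-b-1})$, which is at most $m^{-b}$ for large $m$. ∎

## D The Utilitarian Objective

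For comparison, we record what repetition gives for the utilitarian Chamberlin–Courant rule with Borda scores. The *cost* of a committee is the sum, over all voters, of the position of the voter's favorite member. Given $P_0$, $k$ and an integer $t$, it is NP-hard to decide whether some committee has cost at most $t$ [13]. Appending alternatives to the bottom of every ranking does not change the optimum, so we may assume that $k\le m/2$ and that $m$ is large.

**Proposition 1.** *Let $\gamma,c>0$ be constants. Let $\alpha_m$ be rational and computable in time $\mathrm{poly}(m)$, with $1-\alpha_m\ge m^{-\gamma}$. Unless NP = RP, no polynomial-time algorithm decides this problem with probability at least $2/3$ under $\alpha_m$-IC for all $n\ge m^c$, $k\le m/2$, $t$ and centers.*

*Proof.* Let $P_0$ have $n_0$ voters. Use $L=9n_0m^{\lceil2\gamma+c+3\rceil}$ copies of $P_0$ as the centers. The expected cost of a committee $C$ is

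$$\varepsilon L\,\mathrm{cost}_{P_0}(C)+h,\qquad\text{where }h=\alpha Ln_0\,\frac{m+1}{k+1}.$$

By Hoeffding's inequality, every committee has cost within $\varepsilon L/3$ of its expectation, except with probability $2^{m+1}e^{-2m}$. In that event, the sampled profile has a committee of cost at most $\lfloor h+\varepsilon L(t+1/2)\rfloor$ exactly when $P_0$ has one of cost at most $t$. An algorithm as in the statement would thus give NP $\subseteq$ BPP, and hence NP = RP. ∎
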